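# Bounding the Errors of Differential MDL Tests with a Single Pointwise Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the reliability of change detection with the *differential minimum description length change statistics* (D-MDL) of Yamanishi, Xu, Yuki, Fukushima and Lin. Their main theorem bounds the two error probabilities of a test that decides whether a change occurs at time $t$ or at time $t+1$. We give a shorter proof, with the same constants and no extra assumption. It rests on one observation: wherever the test errs, the true distribution lies below a known multiple of the rival hypothesis's coding distribution. Summing this inequality gives both error bounds for all three D-MDL tests. It also gives a false alarm bound for the 2nd D-MDL score itself, which was previously handled by approximation. Finally, we show that the bounds for the 1st and 2nd tests do not imply that both errors vanish.

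## 1 Introduction

### 1.1 Motivation

The minimum description length (MDL) principle [1] compares hypotheses by the codelengths they assign to data. Yamanishi et al. [2] took differences in time of an MDL change score in order to find early signs of change, and used them to monitor COVID-19 case counts. They associated a hypothesis test with each order $0,1,2$ of difference, and derived alarm thresholds from bounds on its errors.

The main theorem of [2] is Theorem 2.2, on the 1st D-MDL test. Theorem 2.1 there is quoted from [3], and Theorem 2.3 is left to an analogous argument. The proof of Theorem 2.2 consists of two separate calculations. The first expands the test statistic into four maximized likelihoods and four normalizers, rearranges them, and factors a sum. The second returns to the logarithmic form, substitutes the true parameters, builds a square-root likelihood ratio that dominates the error indicator, and takes its expectation.

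We ask how much of this is needed. The two errors turn out to obey the same inequality, with the roles of the hypotheses exchanged.

### 1.2 Significance of This Paper

We make three contributions.

(1) *One argument for both errors and all three tests.* Inequality (4) below follows directly from the definitions, and all six bounds of [2] follow by summing it. The proof involves no estimator, no likelihood ratio and no Markov inequality. It never divides by a probability, so zero likelihoods need no special treatment. It uses no external result.

(2) *Removal of an approximation.* In [2], the 2nd D-MDL score is linked to an auxiliary three-segment test through two approximate codelength identities. We bound the false alarm probability of the score directly, without the auxiliary test or the identities.

(3) *The scope of the bounds.* The commentary in [2] states that both errors tend to zero exponentially. This is not part of the theorem statements, and we show that it fails in general for the 1st and 2nd tests.

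The original proof is already elementary, and ours uses the same two properties of the normalized maximum likelihood (NML) distribution. The simplification consists in removing steps and merging the two calculations. We do not claim a new probabilistic principle.

### 1.3 Related Work

The NML distribution is due to Shtarkov [4]. Error probabilities for MDL-based change detection were studied by Yamanishi, Sakurai and Kanazawa [5], and the 0th test was analyzed by Yamanishi and Miyaguchi [3]. Related bounds exist for model changes [6, 7] and for latent variable models [8]. The closest work is [2]. Our comparison of proofs refers to the supplement of its arXiv version, and we know of no later simplification.

The tools we use are classical. Bounding the minimum of two densities by a geometric mean is the standard route to the Bhattacharyya and Chernoff bounds for simple hypotheses [9, 10]. The Type I bound is a form of the no-hypercompression inequality [11]. Dominating a composite null by its maximized likelihood also underlies universal inference [12]. Section 4 uses Le Cam's two-point argument [13, Ch. 2], and the impossibility of locating a change of fixed size exactly is familiar from Hinkley's work [14].

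## 2 Proposed Methods

### 2.1 Definitions of Codes and Tests

Let each parameter $\theta$ specify a stochastic process on a domain $\mathcal X$, with mass functions $p(x^m;\theta)$. We write $x_a^b=x_a,\dots,x_b$ and $x^m=x_1^m$. For continuous data, read densities and integrals throughout. Logarithms are natural.

The parametric complexity and the NML distribution are

$$
C_m=\sum_{x^m}\max_\theta p(x^m;\theta),\qquad
p_{\rm NML}(x^m)=\frac{\max_\theta p(x^m;\theta)}{C_m}.
$$

As in [2], these are taken to be well defined, with $C_m<\infty$. A supremum may replace the maximum.

A *hypothesis* $H_i$ $(i=0,1)$ cuts $x^n$ into consecutive segments. It says that the segments are independent, and that each follows the model with its own unknown parameter. We use the following notation:

- $p_i$ is any distribution of $x^n$ allowed by $H_i$.
- $q_i$ is the product of the NML distributions of the segments.
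- $K_i$ is the product of their parametric complexities.

A likelihood is at most its maximum, and a product of distributions is a distribution. Hence

$$
p_i\le K_iq_i,\qquad \sum q_i=1. \tag{1}
$$

Unmarked sums run over $x^n\in\mathcal X^n$.

The codelength under $H_i$ is $L_i=-\log q_i$. Given $\epsilon>0$, the *MDL test* accepts $H_1$ when $(L_0-L_1)/n-\epsilon>0$, that is, when

$$
q_1>e^{n\epsilon}q_0. \tag{2}
$$

Otherwise it accepts $H_0$. The difference $L_0-L_1$ is undefined only where $q_0=q_1=0$, and by (1) this set has probability zero under both hypotheses.

Let $E_i$ be the set on which the test rejects $H_i$. The Type I and Type II error probabilities are $EP1=p_0(E_0)$ and $EP2=p_1(E_1)$. The Bhattacharyya distance is

$$
d(p,q)=-\frac1n\log\sum\sqrt{pq}\ \in[0,\infty].
$$

### 2.2 The Pointwise Inequality

The next lemma contains the entire argument.

**Lemma A.** *Put $c_0=K_0e^{-n\epsilon}$ and $c_1=K_1e^{n\epsilon}$. Then*

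$$
EP1<c_0,\qquad EP2\le\sqrt{c_1}\;e^{-nd(q_0,p_1)}. \tag{3}
$$

*Proof.* By (1) and the decision rule (2),

$$
p_i\le K_iq_i\le c_i\,q_{1-i}\qquad\text{on }E_i\quad(i=0,1). \tag{4}
$$

Therefore

$$
\sum_{E_0}p_0\le c_0\sum q_1=c_0,\qquad
\sum_{E_1}p_1=\sum_{E_1}\sqrt{p_1\,p_1}\le\sum\sqrt{c_1q_0\,p_1}.
$$

The first bound is strict. This is clear if $p_0(E_0)=0$, and otherwise it holds because (2) makes (4) strict throughout $E_0$. $\square$

Inequality (4) gives somewhat more than (3). For $i=0,1$ and $0<s<1$,

$$
p_i(E_i)\le\sum\min\{p_i,\,c_iq_{1-i}\}\le c_i^{\,s}\sum p_i^{1-s}q_{1-i}^{\,s}.
$$

Thus each error is at most the overlap between the true distribution and the rescaled rival code, and Chernoff bounds of every order in $(0,1)$ hold for both errors.

### 2.3 Hypothesis Testing with D-MDL

Each test of [2] is the MDL test (2) for a particular pair of segmentations, so it remains only to read off $K_0$ and $K_1$. We keep the theorem numbers of [2], and write

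$$
p_{{\rm NML}(t)}(x^n)=p_{\rm NML}(x_1^t)\,p_{\rm NML}(x_{t+1}^n).
$$

#### 2.3.1 The 0th D-MDL test

Let $1\le t\le n-1$. This test compares no change with a change at $t$:

$$
\begin{cases}
H_0:& p_0=p(x_1^n;\theta_0),\\
H_1:& p_1=p_{\theta_1*\theta_2}=p(x_1^t;\theta_1)\,p(x_{t+1}^n;\theta_2),
\end{cases}
$$

where $\theta_1\ne\theta_2$.

**Theorem 2.1** [3]**.** *The 0th D-MDL test satisfies*

$$
\begin{aligned}
EP1&<\exp\left[-n\left(\epsilon-\frac{\log C_n}{n}\right)\right],\\
EP2&\le\exp\left[-n\left(d(p_{\rm NML},p_{\theta_1*\theta_2})-\frac{\log C_tC_{n-t}}{2n}-\frac\epsilon2\right)\right].
\end{aligned}
$$

*Proof.* This is (3) with $q_0=p_{\rm NML}$, $K_0=C_n$ and $K_1=C_tC_{n-t}$. $\square$

#### 2.3.2 The 1st D-MDL test

Let $1\le t\le n-2$. This test compares a change at $t$ with a change at $t+1$:

$$
\begin{cases}
H_0:& p_0=p(x_1^t;\theta_0)\,p(x_{t+1}^n;\theta_1),\\
H_1:& p_1=p_{\theta_2*\theta_3}=p(x_1^{t+1};\theta_2)\,p(x_{t+2}^n;\theta_3),
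\end{cases}
$$

where $\theta_0\neq\theta_1$ and $\theta_2\ne\theta_3$. We now obtain the main theorem.

**Theorem 2.2** [2]**.** *The 1st D-MDL test satisfies*

$$
\begin{aligned}
EP1&<\exp\left[-n\left(\epsilon-\frac{\log C_tC_{n-t}}{n}\right)\right],\\
EP2&\le\exp\left[-n\left(d(p_{{\rm NML}(t)},p_{\theta_2*\theta_3})-\frac{\log C_{t+1}C_{n-t-1}}{2n}-\frac\epsilon2\right)\right].
\end{aligned}
$$

*Proof.* This is (3) with $q_0=p_{{\rm NML}(t)}$, $K_0=C_tC_{n-t}$ and $K_1=C_{t+1}C_{n-t-1}$. $\square$

The bounds hold at every sample size and for all parameter values. Observations within a segment need not be independent.

#### 2.3.3 The 2nd D-MDL test

Let $2\le t\le n-2$. This test compares a change at $t$ with changes at $t-1$ and $t+1$:

$$
\begin{cases}
H_0:& p_0=p(x_1^t;\theta_0)\,p(x_{t+1}^n;\theta_1),\\
H_1:& p_1=p_{\theta_2*\theta_3*\theta_4}=p(x_1^{t-1};\theta_2)\,p(x_t^{t+1};\theta_3)\,p(x_{t+2}^n;\theta_4),
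\end{cases}
$$

where adjacent segments have different parameters.

**Theorem 2.3** [2]**.** *The 2nd D-MDL test satisfies*

$$
\begin{aligned}
EP1&<\exp\left[-n\left(\epsilon-\frac{\log C_tC_{n-t}}{n}\right)\right],\\
EP2&\le\exp\left[-n\left(d(p_{{\rm NML}(t)},p_{\theta_2*\theta_3*\theta_4})-\frac{\log C_{t-1}C_2C_{n-t-1}}{2n}-\frac\epsilon2\right)\right].
\end{aligned}
$$

*Proof.* This is (3) with $q_0=p_{{\rm NML}(t)}$, $K_0=C_tC_{n-t}$ and $K_1=C_{t-1}C_2C_{n-t-1}$. $\square$

The statement in [2] has $C_{n-t+1}$ in place of $C_{n-t-1}$, apparently a misprint. That version also follows, because $C_m$ is nondecreasing in $m$ (Section S1 of the supplementary material).

## 3 Result I: False Alarms of the 2nd D-MDL Score

The 0th and 2nd D-MDL scores of [2] are

$$
\Psi_t^{(0)}=\frac1n\log\frac{p_{{\rm NML}(t)}}{p_{\rm NML}},\qquad
\Psi_t^{(2)}=\Psi_{t+1}^{(0)}-2\Psi_t^{(0)}+\Psi_{t-1}^{(0)}.
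$$

The alarm $\Psi_t^{(2)}>2\epsilon$ agrees only approximately with the test of Section 2.3.3. However, cancelling $p_{\rm NML}$ shows that it is exactly the event

$$
\sqrt{p_{{\rm NML}(t-1)}\,p_{{\rm NML}(t+1)}}>e^{n\epsilon}\,p_{{\rm NML}(t)}, \tag{5}
$$

which we also take as its definition when a likelihood vanishes. This event has the form (2), so the pointwise inequality applies to it.

**Theorem 3.1.** *Let $2\le t\le n-2$, and let $p_0$ be as in Section 2.3.3. Then*

$$
p_0\big(\Psi_t^{(2)}>2\epsilon\big)\le C_tC_{n-t}\exp\Big[-n\big(\epsilon+d(p_{{\rm NML}(t-1)},p_{{\rm NML}(t+1)})\big)\Big].
$$

(See Section S2 of the supplementary material for the proof.)

Since $d\ge0$, for fixed $t$, $n$ and $0<\delta<1$ the alarm

$$
n\Psi_t^{(2)}>2\big(\log C_tC_{n-t}+\log(1/\delta)\big)
$$

has probability at most $\delta$ under $H_0$. The threshold used in [2] is this one, with $\log C_tC_{n-t}$ replaced by its leading asymptotic term at $t=n/2$.

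## 4 Result II: Limits of Exponential Convergence

In Theorems 2.2 and 2.3, the distance $d$ depends on $n$ and need not stay away from zero. The two hypotheses may differ in only one or two observations, however long the window is. Define

$$
\omega(a,b)=\sum_{x\in\mathcal X}\min\{p(x;a),p(x;b)\}.
$$

**Theorem 4.1.** *Suppose that $p(x^m;\theta)=\prod_{j=1}^m p(x_j;\theta)$, and let $a\ne b$. The following hold for every test and all admissible $n$ and $t$.*

*(i) In Section 2.3.2, if $(\theta_0,\theta_1)=(\theta_2,\theta_3)=(a,b)$, then $EP1+EP2\ge\omega(a,b)$.*

*(ii) In Section 2.3.3, if $(\theta_0,\theta_1)=(a,b)$ and $(\theta_2,\theta_3,\theta_4)=(a,c,b)$ with $c\notin\{a,b\}$, then $EP1+EP2\ge\omega(a,c)\,\omega(b,c)$.*

(See Section S3 of the supplementary material for the proof.)

For example, take the Bernoulli model with $a=1/4$ and $b=3/4$. Part (i) gives $EP1+EP2\ge1/2$ for every $n$ and every choice of $\epsilon$. Theorems 2.2 and 2.3 are therefore valid finite-sample bounds, but they do not guarantee that both errors vanish.

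## 5 Conclusion

The error bounds for the three D-MDL tests all follow from the pointwise inequality (4). The same inequality controls false alarms of the 2nd D-MDL score without approximation. Our statements concern a fixed window and a fixed candidate time. Extending them to the data-dependent windows used in [2] is left for further study.

## Supplementary Material

These sections prove the side results. None of them is needed for the main theorem, Theorem 2.2.

### S1 Monotonicity of the Parametric Complexity

The marginals of a process satisfy $\sum_y p(x^my;\theta)=p(x^m;\theta)$. Hence

$$
C_{m+1}=\sum_{x^m}\sum_y\max_\theta p(x^my;\theta)\ge\sum_{x^m}\max_\theta\sum_y p(x^my;\theta)=C_m.\qquad\square
$$

### S2 Proof of Theorem 3.1

By (1), on the event (5) we have

$$
p_0\le C_tC_{n-t}\,p_{{\rm NML}(t)}\le C_tC_{n-t}\,e^{-n\epsilon}\sqrt{p_{{\rm NML}(t-1)}\,p_{{\rm NML}(t+1)}}.
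$$

Sum the left side over that event and the right side over all $x^n$. The definition of $d$ gives the claim. $\square$

### S3 Proof of Theorem 4.1

Let $\phi(x^n)\in[0,1]$ be the probability that the test accepts $H_1$ on input $x^n$. Then

$$
EP1+EP2=\sum\big(\phi\,p_0+(1-\phi)\,p_1\big)\ge\sum\min\{p_0,p_1\}.
$$

Factors common to $p_0$ and $p_1$ can be taken out of the minimum, and each sums to one over its own coordinate.

In case (i), only the factor for $x_{t+1}$ differs. It is $p(x_{t+1};b)$ under $H_0$ and $p(x_{t+1};a)$ under $H_1$, so the last sum equals $\omega(a,b)$.

In case (ii), only the factors for $x_t$ and $x_{t+1}$ differ, so the last sum equals

$$
\sum_{x,y\in\mathcal X}\min\{p(x;a)p(y;b),\;p(x;c)p(y;c)\}.
$$

This is at least $\omega(a,c)\,\omega(b,c)$, because $\min\{uv,u'v'\}\ge\min\{u,u'\}\min\{v,v'\}$ for nonnegative numbers. $\square$
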